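# A short convergence proof for a multiparametric family of Newton-like methods with coefficients in [0, 1/2]

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kumari and Parida stated a semilocal convergence theorem, under a majorant condition on the second derivative, for a family of third-order methods in Banach space with parameters $S_2,S_3,\dots\ge0$. We show that the theorem is false for unrestricted parameters. We prove all of its conclusions under the single additional hypothesis that $S_m\le 1/2$ for every $m$. The proof rests on one Taylor identity and one induction, and needs no monotonicity of the parameters. The range $0\le S_m\le1/2$ is exactly the one in which the scalar majorizing sequence always bounds the error. Cubic convergence and uniqueness follow under the same hypotheses.

**Keywords:** Newton-like methods, majorant condition, majorizing sequence, semilocal convergence.

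**2010 MSC:** 65J15, 65H10, 47J25.

## 1. Introduction

Let $W_1,W_2$ be Banach spaces, let $\Omega\subseteq W_1$ be open and convex, and let $f:\Omega\to W_2$ be twice continuously differentiable. A semilocal theorem for the equation

$$f(w)=0 \tag{1.1}$$

uses information at and around a starting point $w_0$ to show that an iteration converges to a solution. The model is Kantorovich's theorem for Newton's method [6].

Write $\Gamma_n=f'(w_n)^{-1}$ and $L_f(w)=f'(w)^{-1}f''(w)\big(f'(w)^{-1}f(w),\,\cdot\,\big)$. The classical third-order methods belong to the family

$$w_{n+1}=w_n-H\big(L_f(w_n)\big)\Gamma_nf(w_n),\qquad H(t)=1+\frac t2+\sum_{m\ge2}S_mt^m, \tag{1.2}$$

called the MNL method in [7]. The choices $S_m=0$, $S_m=2^{-m}$ and $S_m=\frac12$ give the Chebyshev, Halley and super-Halley methods. Gutiérrez and Hernández [3] treated a one-parameter subfamily. Hernández and Romero [4, 5] studied (1.2) under Lipschitz-type conditions on $f''$. In that line of work the coefficients are taken to be nonincreasing; see the account in [8, Section 6].

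Adapting an idea of Ferreira and Svaiter [2], Ling and Xu [8] analysed Halley's method under the following assumptions. The operator $\Gamma_0$ exists and is bounded, $B(w_0,\wp)\subseteq\Omega$, and there is a function $g\in C^2[0,\wp)$ such that

$$\|\Gamma_0[f''(w+h)-f''(w)]\|\le g''(\|w-w_0\|+\|h\|)-g''(\|w-w_0\|) \tag{1.3}$$

whenever $\|w-w_0\|+\|h\|<\wp$, and

$$\|\Gamma_0f(w_0)\|\le g(0),\qquad \|\Gamma_0f''(w_0)\|\le g''(0). \tag{1.4}$$

The function $g$ satisfies:

- **I.** $g(0)>0$, $g'(0)=-1$ and $g''(0)>0$.
- **II.** $g''$ is convex and strictly increasing.
- **III.** $g$ has a smallest zero $\bar\alpha\in(0,\wp)$, and $g'(\bar\alpha)<0$.

The main theorem of Kumari and Parida [7, Theorem 2.1] asserts convergence of (1.2) under these assumptions for all $S_m\in\mathbb R^+$ such that $H$ has a positive radius of convergence. **In that generality the statement is false:** in Example 3.1 the second step is undefined. Some restriction on the parameters is therefore unavoidable.

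We prove the theorem for $0\le S_m\le\frac12$, keeping every other hypothesis and every conclusion. This covers the three classical methods and all sequences $\frac12\ge S_2\ge S_3\ge\dots\ge0$, as well as nonmonotone ones. If any $S_m$ exceeds $\frac12$, the error bound supplied by the majorizing sequence fails for some $f$ (Proposition 3.2). We do not decide whether convergence without that bound survives for some such parameters.

The closest earlier proof is that of [8], whose plan is followed in [7]. For Halley's method alone, it uses a discriminant bound for $L_g$, monotonicity of the scalar iteration function via one-sided derivatives of $g''$, a separate invertibility lemma, a quoted residual identity, and a five-part induction. Here these are replaced by Taylor's formula written about the Newton point. At the zero of $g$, this formula shows that the scalar step does not overshoot. At the next iterate, the formula and its derivative complete the induction.

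Several ingredients are borrowed. Comparison with a scalar iteration is Kantorovich's principle [6], and we organize it around an invariant relation as in [2]. We estimate the Newton correction instead of the residual, as in the affine invariant theory [1]. Expansion about the Newton point is a familiar device for third-order methods, and evaluation of the Taylor expansion of $g$ at $\bar\alpha$ occurs in [8, Lemma 4].

Subsection 1.1 records the elementary facts that we need. Section 2 contains the theorem and its proof, followed by the rate of convergence and uniqueness. Section 3 gives special cases and the counterexamples.

### 1.1. Notation and auxiliary results

We write $B(w,\rho)$ and $\bar B(w,\rho)$ for open and closed balls. Replacing $f$ by $\Gamma_0f$ changes neither the iterates nor the zeros. In Section 2 we therefore assume that $W_2=W_1$ and $f'(w_0)=I$.

By I–III, $g$ is strictly convex, and

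$$g>0,\qquad -1\le g'<0\qquad\text{on }[0,\bar\alpha). \tag{1.5}$$

An increment of the convex increasing function $g''$ grows with both its base point and its length. Hence, if $\|w-w_0\|\le\alpha$, $\|h\|\le s$ and $\alpha+s<\wp$, then

$$\|f''(w+h)-f''(w)\|\le g''(\alpha+s)-g''(\alpha),\qquad \|f''(w)\|\le g''(\alpha). \tag{1.6}$$

The second inequality follows from the first, applied at $w_0$, and from (1.4).

We also use the Neumann series: if $\|X\|\le x<1$, then $I-X$ is invertible and $\|(I-X)^{-1}\|\le(1-x)^{-1}$.

## 2. Main Result

**Theorem 2.1.** *Assume* (1.3), (1.4) *and* I–III, *and let $0\le S_m\le\frac12$ for all $m\ge2$. Then the sequence $\{w_n\}$ given by* (1.2) *and the sequence*

$$\alpha_0=0,\qquad \alpha_{n+1}=\alpha_n-H\!\left(\frac{g(\alpha_n)g''(\alpha_n)}{g'(\alpha_n)^2}\right)\frac{g(\alpha_n)}{g'(\alpha_n)}$$

*are well defined. The sequence $\{\alpha_n\}$ increases strictly to $\bar\alpha$. The sequence $\{w_n\}$ stays in $B(w_0,\bar\alpha)$ and converges to a solution $\sigma\in\bar B(w_0,\bar\alpha)$ of* (1.1). *Moreover,*

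$$\|w_{n+1}-w_n\|\le\alpha_{n+1}-\alpha_n,\qquad \|\sigma-w_n\|\le\bar\alpha-\alpha_n\qquad(n\ge0). \tag{2.1}$$

Say that $\alpha\in[0,\bar\alpha)$ *controls* $w$ if $f'(w)$ is invertible and

$$\|w-w_0\|\le\alpha,\qquad \|f'(w)^{-1}\|\le-\frac1{g'(\alpha)},\qquad \|f'(w)^{-1}f(w)\|\le-\frac{g(\alpha)}{g'(\alpha)}.$$

The theorem follows once we know that a step of the method preserves this relation.

**Lemma 2.2.** *Under the hypotheses of Theorem 2.1, suppose that $\alpha$ controls $w$. Then the next iterates $\alpha_+$ and $w_+$ are defined, $\alpha_+$ controls $w_+$, and*

$$\alpha-\frac{g(\alpha)}{g'(\alpha)}\le\alpha_+<\bar\alpha,\qquad \|w_+-w\|\le\alpha_+-\alpha. \tag{2.2}$$

**Proof.** Put

$$G=-f'(w)^{-1},\qquad u=Gf(w),\qquad A=Gf''(w),\qquad L=A(u,\cdot)=L_f(w).$$

A hat denotes the same expression formed from $(g,\alpha)$ instead of $(f,w)$. Every identity below also holds with hats. The numbers $\hat G,\hat u,\hat A,\hat L$ are positive. By the hypothesis and (1.6), they bound the norms of $G,u,A,L$.

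Taylor's formula reads

$$Gf(w+h)=u-h+\tfrac12A(h,h)+R(h), \tag{2.3}$$

where

$$R(h)=\int_0^1(1-\tau)\,G[f''(w+\tau h)-f''(w)](h,h)\,d\tau,$$

$$R'(h)=\int_0^1G[f''(w+\tau h)-f''(w)](h,\cdot)\,d\tau .$$

By (1.6),

$$\|R(h)\|\le\hat R(s),\qquad \|R'(h)\|\le\hat R'(s)\qquad\text{for }\|h\|\le s\le\bar\alpha-\alpha. \tag{2.4}$$

Substituting $h=u+x$ in (2.3) and using the symmetry of $A$, we obtain the basic identity

$$Gf(w+u+x)=\tfrac12Lu-(I-L)x+Q(x),\qquad Q(x):=\tfrac12A(x,x)+R(u+x). \tag{2.5}$$

*The identity at the zero of $g$.* The tangent to $g$ at $\alpha$ lies strictly below the graph at $\bar\alpha$, so $z:=\bar\alpha-\alpha-\hat u>0$. The hatted form of (2.5) at $x=z$ gives

$$(1-\hat L)z=\tfrac12\hat L\hat u+\hat Q(z)>\tfrac12\hat L\hat u>0. \tag{2.6}$$

Thus $\|L\|\le\hat L<1$, and we may define

$$K=\sum_{m\ge0}L^m=(I-L)^{-1},\qquad v=\tfrac12Lu+\sum_{m\ge2}S_mL^mu,$$

$$c=\tfrac12KLu-v=\sum_{m\ge2}\big(\tfrac12-S_m\big)L^mu .$$

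Since $0\le S_m\le\frac12$, all three series have nonnegative coefficients. Therefore $\|K\|\le\hat K$, $\|v\|\le\hat v$ and $\|c\|\le\hat c$.

The next iterates are $w_+=w+u+v$ and $\alpha_+=\alpha+\hat u+\hat v$. By (2.6), we have $0\le\hat v\le\frac12\hat K\hat L\hat u<z$. This proves (2.2), and hence $\|w_+-w_0\|\le\alpha_+$.

*The identity at the next iterate.* Evaluate (2.5) and its derivative at $x=v$, and multiply by $K$:

$$KGf(w_+)=c+KQ(v),\qquad -KGf'(w_+)=I-KQ'(v). \tag{2.7}$$

Here $Q'(v)=A(v,\cdot)+R'(u+v)$, so (2.4) gives $\|Q(v)\|\le\hat Q(\hat v)$ and $\|Q'(v)\|\le\hat Q'(\hat v)$.

Since $g'(\alpha_+)<0$, the hatted form of the second equation in (2.7) shows that $\hat K\hat Q'(\hat v)<1$. Hence $M=(I-KQ'(v))^{-1}$ exists and $\|M\|\le\hat M$. By (2.7), $f'(w_+)$ is invertible and

$$-f'(w_+)^{-1}=MKG,\qquad -f'(w_+)^{-1}f(w_+)=M\big(c+KQ(v)\big).$$

Every term on the right is bounded in norm by its hatted counterpart. The hatted right sides equal $-1/g'(\alpha_+)$ and $-g(\alpha_+)/g'(\alpha_+)$. Thus $\alpha_+$ controls $w_+$. $\square$

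### 2.1. Proof of Theorem 2.1

**Proof.** By I and (1.4), $0$ controls $w_0$. By Lemma 2.2 and induction, both sequences are defined, $\alpha_n$ controls $w_n$, and (2.2) holds at every step. In particular, $\{\alpha_n\}$ is strictly increasing and $\|w_n-w_0\|\le\alpha_n<\bar\alpha$. By (1.5) and (2.2),

$$0<g(\alpha_n)\le-\frac{g(\alpha_n)}{g'(\alpha_n)}\le\alpha_{n+1}-\alpha_n\longrightarrow0 .$$

So the limit of $\{\alpha_n\}$ is a zero of $g$, and it must be $\bar\alpha$.

Summing the inequalities $\|w_{n+1}-w_n\|\le\alpha_{n+1}-\alpha_n$ shows that $\{w_n\}$ converges to a point $\sigma\in\bar B(w_0,\bar\alpha)$ satisfying (2.1). Finally,

$$\|f(w_n)\|\le\|f'(w_n)\|\,\|\Gamma_nf(w_n)\|\le\|f'(w_n)\|(\alpha_{n+1}-\alpha_n)\longrightarrow0,$$

because $f'$ is continuous at $\sigma$. Hence $f(\sigma)=0$. $\square$

**Remark 2.3.** With $S_1=\frac12$, the residual (2.5) at $x=v$ equals $\sum_{m\ge1}(S_m-S_{m+1})L^{m+1}u+Q(v)$. A termwise comparison of residuals would therefore require monotone parameters. Multiplication by $K$ sums these differences to $\frac12-S_m$, which is why we estimate the Newton correction.

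The next theorem is not needed for Theorem 2.1. It gives the cubic rate and the uniqueness ball discussed in [7, Theorems 2.8 and 2.9].

**Theorem 2.4.** *Under the hypotheses of Theorem 2.1:*

1. *There is a constant $C$ such that $\|\sigma-w_{n+1}\|\le C\|\sigma-w_n\|^3$ for all $n$.*
2. *The point $\sigma$ is the only zero of $f$ in $B(w_0,\rho)$, where $\rho=\sup\{\alpha\in(\bar\alpha,\wp):g(\alpha)\le0\}$.*

**Proof.** (1) Use the notation of Lemma 2.2 at $(w_n,\alpha_n)$, and put $e=\sigma-w_n$ and $y=e-u$. All implied constants below are independent of $n$.

Since $g'(\bar\alpha)<0$, the numbers $\hat G$ and $\hat A$ are bounded. The numbers $\hat L$ are less than $1$ and tend to $0$, so $\hat K$ is bounded too. The convex increasing function $g''$ is Lipschitz on $[0,\bar\alpha]$, so (1.6) and (2.1) give $R(e)=O(\|e\|^3)$.

From (2.3) at $h=e$ we get $y=\frac12A(e,e)+R(e)=O(\|e\|^2)$. Thus $u$ and $L$ are $O(\|e\|)$, and $c$ and $Q(y)$ are $O(\|e\|^3)$. Now (2.5) at $x=y$ yields

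$$\sigma-w_{n+1}=y-v=c+KQ(y)=O(\|e\|^3).$$

(2) Integrating the second inequality in (1.6) gives $\|I-f'(w)\|\le1+g'(\|w-w_0\|)$. Suppose that $f(\zeta)=0$ and $s=\|\zeta-w_0\|<\rho$. A second integration gives

$$s=\|\zeta-w_0-f(\zeta)\|\le g(0)+\int_0^s(1+g'(\tau))\,d\tau=s+g(s).$$

Since $g<0$ on $(\bar\alpha,\rho)$ by strict convexity, it follows that $s\le\bar\alpha$. On $\bar B(w_0,\bar\alpha)$ the map $w\mapsto w-f(w)$ has Lipschitz constant at most $1+g'(\bar\alpha)<1$. It fixes both $\zeta$ and $\sigma$, so $\zeta=\sigma$. $\square$

## 3. Special cases with examples

### 3.1. Lipschitz and Smale-type conditions

For positive $\beta,\varrho,\mu,\gamma$, the functions

$$g(\alpha)=\beta-\alpha+\frac\varrho2\alpha^2+\frac\mu6\alpha^3\qquad\text{and}\qquad g(\alpha)=\beta-\alpha+\frac{\gamma\alpha^2}{1-\gamma\alpha}\quad(\wp=1/\gamma)$$

satisfy I and II. By convexity, III holds whenever $g$ takes a negative value in $(0,\wp)$.

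For the first function, (1.3) says that $\Gamma_0f''$ is Lipschitz with constant $\mu$. For the second, which is Wang's majorant [9], III holds when $\beta\gamma<3-2\sqrt2$. Thus, for $0\le S_m\le\frac12$, Theorem 2.1 includes the corresponding Kantorovich-type and Smale-type convergence results.

### 3.2. The restriction on the parameters

**Example 3.1.** Take $W_1=W_2=\Omega=\mathbb R$, $w_0=0$, $\wp=2$ and

$$f(t)=g(t)=\frac12-t+\frac{t^2}4+\frac{t^3}6 .$$

Conditions (1.3), (1.4), I and II hold. Since $g(1)=-\frac1{12}$ and $g'(1)=0$, condition III holds with $\bar\alpha<1$.

Let $S_m=\frac{21}2$ for every $m\ge2$, so that $H$ has radius of convergence $1$. All the hypotheses of [7, Theorem 2.1] are then satisfied. However, $L_f(0)=\frac14$ and $H(\frac14)=1+\frac18+\frac78=2$, so

$$w_1=\alpha_1=1>\bar\alpha,\qquad f'(w_1)=0.$$

Both sequences leave the asserted region, and neither $w_2$ nor $\alpha_2$ is defined.

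**Proposition 3.2.** *Let the parameters be nonnegative, let $H$ have a positive radius of convergence, and suppose that $S_m>\frac12$ for some $m\ge2$. Then there are $f$ and $g$ satisfying* (1.3), (1.4) *and* I–III *such that*

$$\|\sigma-w_1\|>\bar\alpha-\alpha_1$$

*for every zero $\sigma$ of $f$ in $\bar B(w_0,\bar\alpha)$.*

**Proof.** Give $\mathbb R^{m+2}$ the $\ell^1$ norm and the standard basis $e_0,\dots,e_{m+1}$. Write $x^{(k)}$ for the coordinates of $x$ and $\ell(x)$ for their sum. Define a symmetric bilinear map $P$ by $P(e_0,e_k)=e_{k+1}$ for $0\le k<m$, and by $P(e_i,e_j)=e_{m+1}$ for all other unordered pairs. Then $\|P\|=1$ and $\ell(P(x,y))=\ell(x)\ell(y)$.

Choose $\beta\in(0,\frac18]$ smaller than the radius of convergence of $H$. Set $w_0=0$, $\wp=1$ and

$$f(x)=\beta e_0-x+\tfrac12P(x,x)+\ell(x)^3e_{m+1},\qquad g(\alpha)=\beta-\alpha+\tfrac12\alpha^2+\alpha^3 .$$

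We have $f'(0)=-I$ and $f''(0)=P$, and $f''$ is Lipschitz with constant $6$. Also $g(\frac14)<0$. Hence (1.3), (1.4) and I–III hold, with $\bar\alpha<\frac14$.

Let $\sigma\in\bar B(0,\bar\alpha)$ be a zero of $f$. Since $\ell\circ f=g\circ\ell$ and the polynomial $g$ is positive on $[-\frac14,\bar\alpha)$, we have $\ell(\sigma)=\bar\alpha$. The first $m+1$ equations of $f(\sigma)=0$ give

$$\sigma^{(0)}=\beta,\qquad \sigma^{(1)}=\tfrac12\beta^2,\qquad \sigma^{(k+1)}=\beta\sigma^{(k)}\quad(1\le k<m).$$

Thus $\sigma^{(m)}=\frac12\beta^{m+1}$.

On the other hand, $L_f(0)^ke_0=\beta^ke_{\min(k,m+1)}$ and $w_1=\beta H(L_f(0))e_0$. Therefore $\ell(w_1)=\beta H(\beta)=\alpha_1$ and $w_1^{(m)}=S_m\beta^{m+1}$.

So $\sigma-w_1$ has coordinate sum $\bar\alpha-\alpha_1$ and has a negative coordinate. Its $\ell^1$ norm therefore exceeds $\bar\alpha-\alpha_1$. $\square$

**Remark 3.3.** We do not reproduce the explicit estimates of [7, Theorem 2.8], which are separate from the main theorem. Its two ratio estimates fail even for Chebyshev's method. At $n=0$ they read $\|\sigma-w_1\|\le(\bar\alpha-\alpha_1)q^3$, with $q=\|\sigma-w_0\|/\bar\alpha$ (indexed as in the proof given there) or $q=\|w_1-w_0\|/\alpha_1$.

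Take $w_0=0$, and let $g$ and $f$ be $\beta-t\pm\frac12t^2+\frac1{10}t^3$, with the upper sign for $g$. The first iterates are $\beta\pm\frac12\beta^2$. Series inversion shows that their errors are $\frac35\beta^3\pm\frac78\beta^4+O(\beta^5)$. Hence

$$\frac{|\sigma-w_1|}{\bar\alpha-\alpha_1}=1-\tfrac{35}{12}\beta+O(\beta^2),\qquad q^3=1-3\beta+O(\beta^2)$$

for either choice of $q$. Both estimates therefore fail for small $\beta$.

## 4. Conclusion

The convergence theorem of [7] needs a restriction on its parameters. For $0\le S_m\le\frac12$, all of its conclusions follow from the identity (2.5) and one induction, together with the error bounds (2.1). No larger set of nonnegative parameters admits these bounds for all operators satisfying the majorant assumptions.
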